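# Differentially private Nash equilibrium seeking under active attacks: exact resilience and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Keywords:** Differential privacy; Stochastic aggregative games; Byzantine players; Distributed algorithms; Lower bounds

## Abstract

Private algorithms for stochastic aggregative games usually assume that every player follows the protocol. We allow an unknown set containing up to a fraction $\varphi$ of the $N$ players to send arbitrary messages, and we ask for a common strategy profile in which every honest player best responds. The game is strongly monotone and Lipschitz, and its sampled gradients are bounded. Players communicate by reliable broadcast, and each of a player's $T$ samples is protected by $\rho$-concentrated differential privacy. Let $\kappa$ be the Lipschitz constant in the average action divided by the monotonicity modulus. If

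$$\kappa\varphi+\kappa^2\varphi(1-\varphi)<1,$$

a filtered gradient algorithm reaches mean square error $O(1/T+n/(\rho T^2))$ in dimension $n$ within $O(\log T)$ rounds. For fixed game constants, this is the minimax rate without attackers. Suppose instead that the inequality is strictly reversed, $N$ is large, and the permitted Lipschitz constant in a player's own action is not too small. Then there are games in which a fixed accuracy requires $2^{\Omega(n)}$ bits. In these games an $R$-round private protocol needs $R+\rho N^2T^2\ge2^{\Omega(n)}$, even with messages of unlimited length. When players are coupled only through a known monotone price, any number of attackers can be tolerated.

## 1. Introduction

In an aggregative game, each player's cost depends on its own action and on the sum of all actions. Cournot markets and the charging of electric vehicles are standard examples. Distributed equilibrium seeking for these games was developed by Koshal et al. (2016), and for sampled costs by Lei and Shanbhag (2020). The messages exchanged can reveal cost data, which has motivated differentially private algorithms for deterministic games (Wang & Nedić, 2024; Ye et al., 2022) and for stochastic games (Wang et al., 2022).

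The adversaries of Wang et al. (2022) are passive, and the authors leave active attackers as an open problem. The problem matters because the participants are competitors who report unverifiable information. Privacy noise also gives a dishonest participant cover (Cheu et al., 2021).

In distributed optimization, Byzantine agents cause an error that does not vanish. Exact recovery requires redundancy among the costs (Gupta & Vaidya, 2020), and private robust learning has an error term caused by heterogeneity (Allouah et al., 2023). For games, Feng and Hu (2020) treat denial-of-service attacks, and Gadjov and Pavel (2023) filter false messages with the help of truthful observations of actions. Aggregative games with malicious players are also studied in arXiv:2511.22919. Optimal private rates for monotone variational inequalities are known when a trusted curator holds the data (Bassily et al., 2024). We know of no result that determines how many arbitrary participants private equilibrium seeking can withstand.

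Games admit an exact notion of resilience. An attacker is a player and is entitled to choose its own action. What it should not be able to do is stop the others from best responding. We show that the cost of this requirement changes abruptly at

$$
\varphi_c(\kappa)=
\begin{cases}
1,&\kappa\le1,\\[1mm]
\dfrac{1+\kappa-\sqrt{(1+\kappa)^2-4}}{2\kappa},&\kappa>1.
\end{cases}
\tag{1}
$$

Our contributions, under the assumptions of Section 2, are the following.

(i) Below $\varphi_c$, an input-perturbation algorithm with a filter on gradient increments attains the attack-free minimax rate, for fixed game constants and without logarithmic losses. Over an infinite horizon, with any prescribed probability less than one, the whole profile converges and every honest player best responds exactly in the limit (Theorem 3.2 and Proposition 4.1). No attacker has to be identified.

(ii) Above $\varphi_c$, for large $N$ and an own-action Lipschitz bound $\ell\ge m+L$, constant accuracy requires exponentially many bits in the dimension. Under concentrated differential privacy, $R+\rho N^2T^2$ must be exponentially large (Theorem 4.1). On the hard games, privacy alone and resilience alone each need few rounds and few samples.

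(iii) If the coupling is a known monotone price, the guarantees in (i) hold with up to $N-1$ attackers (Theorem 3.3).

Several ingredients come from earlier work. Gaussian gradient perturbation with growing batches follows Wang et al. (2022). Lipschitz tests and clipping of gradient differences appear in Byzantine learning (Damaskinos et al., 2018; Karimireddy et al., 2021; Malinovsky et al., 2024). The aim of reducing an attacker to a party with a false input comes from secure computation (Goldreich et al., 1987). Our hardness proof uses the fixed point lower bound of Ganor et al. (2021), which builds on Babichenko and Rubinstein (2017). It also uses the link between privacy and communication in McGregor et al. (2010) and Joseph et al. (2020). The new elements are the threshold, the exact guarantee below it, and the reduction showing that it is sharp.

**Notations.** $|\cdot|$ is the Euclidean norm, $\Pi_K$ is the projection onto a closed convex set $K$, and $\mathbb B$ is the closed unit ball of $\mathbb R^n$. We write $t_+=\max\{t,0\}$. For profiles $x=(x_1,\dots,x_N)$ and $y$, and a set of players $\mathcal S$, put

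$$\langle x,y\rangle_{\mathcal S}=\frac1N\sum_{i\in\mathcal S}\langle x_i,y_i\rangle,\qquad \|x\|_{\mathcal S}^2=\langle x,x\rangle_{\mathcal S}.$$

The subscript of the norm is omitted when $\mathcal S$ contains all players.

## 2. Preliminaries and problem formulation

### 2.1. Game theory

Player $i\in\mathcal V=\{1,\dots,N\}$ chooses $x_i$ from a nonempty compact convex set $\mathcal X_i\subset\mathbb R^n$. Let $\mathcal X=\prod_i\mathcal X_i$ and

$$w_i(x)=\frac1N\sum_{j\ne i}x_j .$$

Player $i$ minimizes $\mathbb E\,J_i(x_i,w_i(x),\xi_i)$, where $\xi_i$ has an unknown distribution. This is the usual aggregative model, since $(x_i,w_i)$ and $(x_i,\sum_jx_j)$ determine each other.

Let $g_i=\nabla_{x_i}J_i$, and let $F_i(x_i,w)=\mathbb E\,g_i(x_i,w,\xi_i)$ be the gradient of the expected cost. We abbreviate $F_i(x)=F_i(x_i,w_i(x))$ and $F=(F_1,\dots,F_N)$.

**Assumption 2.1 (Strong monotonicity).** For some $m>0$ and all $x,x'\in\mathcal X$,

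$$\langle F(x)-F(x'),x-x'\rangle_{\mathcal V}\ge m\|x-x'\|^2.$$

**Assumption 2.2 (Lipschitz continuity).** Each $F_i$ is $\ell$-Lipschitz in $x_i$ and $L$-Lipschitz in $w$, where $\ell\ge m$ and $L>0$.

**Assumption 2.3 (Bounded samples).** $|g_i(x_i,w,\xi)|\le C$ for all feasible $x_i,w$ and every $\xi$.

These correspond to Assumptions 2.3–2.5 and 3.1 of Wang et al. (2022). We put $\kappa=L/m$.

Applying Assumption 2.1 to profiles that differ in one player shows that $F_i(\cdot,w)$ is $m$-strongly monotone. Hence player $i$ has a unique best response $\mathrm{BR}_i(x)$ to $x_{-i}$, and it is $\kappa$-Lipschitz in $w_i(x)$. Together with Assumption 2.3, this also gives $\operatorname{diam}\mathcal X_i\le 2C/m$.

### 2.2. Problem formulation

The sets $\mathcal X_i$, the functions $J_i$ and the constants above are public. The private information is in the samples, which may encode entire cost functions. Each player has independent samples from its own distribution, independently of the other players.

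A *protocol* runs in synchronous rounds. In each round, every player broadcasts a message, taking values in a standard Borel space. The message is computed from the player's samples, private and public coins, and earlier broadcasts. The output $\hat x\in\mathcal X$ is a function of the public transcript.

**Assumption 2.4 (Reliable broadcast).** All honest players receive the same message from each sender, and an honest sender's message is delivered unchanged.

**Remark 2.1.** Assumption 2.4 can be implemented on a time-varying graph if signatures are unforgeable and the subgraph of honest players is jointly connected with a known period. Flooding then delivers each signed honest message within a known time, and the protocol of Dolev and Strong (1983) provides broadcast for any number of faults. Our round counts refer to broadcasts.

### 2.3. Attack model

An unknown fixed set $\mathcal B$ of at most $f$ players is corrupted, and $\mathcal H=\mathcal V\setminus\mathcal B$ is honest. The attackers may collude, have unlimited computing power, and know all the distributions. In each round they may read the honest messages before choosing their own. They learn about honest samples and private coins only through the broadcasts.

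### 2.4. Resilience to active attacks

An attacker can run the protocol faithfully with a false cost. Thus the attack-free equilibrium cannot in general be recovered. We require instead that the honest players be in equilibrium against the actions announced for the attackers.

**Definition 2.1 (Resilient error).** The error of a protocol is

$$\mathrm{Err}=\sup\ \mathbb E\,|\hat x_i-\mathrm{BR}_i(\hat x)|^2 .$$

The supremum is over distributions satisfying Assumptions 2.1–2.2, sets $|\mathcal B|\le f$, attack strategies, and players $i\in\mathcal H$.

For $f=0$, zero error means that $\hat x$ is the Nash equilibrium. For $f>0$, freezing a suspected player is not a solution, because that player may be honest. The definition concerns the announced profile, as in a market where cleared quantities are binding. It makes no claim about an attacker who later plays something else.

### 2.5. Differential privacy

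Two datasets are adjacent if they differ in one sample of one honest player.

**Definition 2.2 (Bun & Steinke, 2016).** A protocol is *$\rho$-zCDP* (zero-concentrated differentially private) if the following holds for every attack strategy and all adjacent datasets. For every $a>1$, the Rényi divergence of order $a$ between the two laws of the attackers' view is at most $\rho a$. The view includes the whole transcript. When $\mathcal B$ is empty, it is the transcript seen by an eavesdropper.

We use three facts from Bun and Steinke (2016).

- Adding $\mathcal N(0,\sigma^2I)$ to a statistic of sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy for every $\delta\in(0,1)$.
- For datasets differing in $k$ samples, the transcript laws $P,P'$ satisfy

$$\mathrm{KL}(P\|P')\le\rho k^2.\tag{2}$$

**Problem.** For which $f/N$ can a private protocol make $\mathrm{Err}$ small with few samples and rounds, and what is then the optimal error?

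## 3. Differentially private resilient algorithm: below the threshold

Define

$$\vartheta(\varphi)=\tfrac12\Big(\varphi+\sqrt{4\varphi-3\varphi^2}\Big),\qquad 0\le\varphi\le1.$$

This is the larger root of $t^2-\varphi t-\varphi(1-\varphi)$. It increases strictly from $0$ to $1$. Indeed,

$$2\vartheta'=1+\frac{2-3\varphi}{\sqrt{4\varphi-3\varphi^2}},$$

and $(3\varphi-2)^2<4\varphi-3\varphi^2$ on $(1/3,1)$. Consequently, for $\varphi<1$,

$$\varphi<\varphi_c(\kappa)\iff\kappa\vartheta(\varphi)<1\iff\kappa\varphi+\kappa^2\varphi(1-\varphi)<1.\tag{3}$$

Until Theorem 3.3, assume $f/N<\varphi_c(\kappa)$ and set

$$\mu=m-L\vartheta(f/N)>0,\quad \Lambda=\ell+L,\quad \gamma=\frac{\mu}{\Lambda^2},\quad q=1-\frac{\mu^2}{2\Lambda^2},\quad r=q^{1/4}.$$

Note that $1/2\le q<1$, $\gamma L\le1$ and $\gamma m\le1$.

For $x,x'\in\mathcal X$, write $\Delta=x-x'$ and $\omega_i=w_i(x)-w_i(x')$. The set of *plausible gradient increments* of player $i$ is

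$$
D_i(x,x')=\Big\{p:\ \langle p,\Delta_i\rangle\ge m|\Delta_i|^2-L|\omega_i||\Delta_i|,\ \ |p|\le\ell|\Delta_i|+L|\omega_i|\Big\}.
\tag{4}
$$

It is compact and convex, contains $m\Delta_i$, and depends only on public quantities.

---

**Algorithm 1.** Private equilibrium seeking with filtered increments

**Initialization.** Fix a public $x^0\in\mathcal X$, batch sizes $S_k$ and tolerances $s_k>0$. Put $u_i^{-1}=0$ and $D_i^0=C\mathbb B$. For $k\ge1$, put $D_i^k=D_i(x^k,x^{k-1})$. Repeat the following for $k=0,1,\dots$

**Message passing.** Player $i$ takes $S_k$ fresh samples and broadcasts

$$y_i^k=\frac1{S_k}\sum_{t=1}^{S_k}g_i\big(x_i^k,w_i(x^k),\xi_i^{k,t}\big)+\mathcal N\Big(0,\frac{2C^2}{\rho S_k^2}I\Big).$$

A missing or malformed message is read as zero.

**Filtering.** Every player computes, for all $j\in\mathcal V$,

$$u_j^k=\Pi_{\,u_j^{k-1}+D_j^k+s_k\mathbb B}\,(y_j^k).$$

**Strategy update.** Every player computes, for all $j\in\mathcal V$,

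$$x_j^{k+1}=\Pi_{\mathcal X_j}(x_j^k-\gamma u_j^k).$$

---

By Assumption 2.4, all honest players hold the same $x^k$ and $u^k$. Filtering amounts to projecting onto the intersection of a ball and a half-space, and then moving by at most $s_k$ toward the report.

### 3.1. Privacy analysis of Algorithm 1

**Theorem 3.1.** *Under Assumptions 2.3–2.4, Algorithm 1 is $\rho$-zCDP over any finite or infinite horizon, for any number of active attackers.*

**Proof.** A given sample enters exactly one message $y_i^k$. Given the earlier view, the point $x^k$ is fixed. The message is then a Gaussian mechanism with sensitivity $2C/S_k$, so it is $\rho$-zCDP. Given the view preceding it, every other part of the view has a law that does not depend on this sample.

The likelihood ratio of any finite view is therefore that of this one message, which proves the finite-horizon claim. The Rényi divergence of the infinite view is the limit of those of its finite prefixes. □

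### 3.2. Convergence analysis of Algorithm 1

The first lemma shows that plausible increments preserve strong monotonicity below the threshold.

**Lemma 3.1.** *Let $x,x'\in\mathcal X$ and $\Delta=x-x'$.*

*(a) $F_i(x)-F_i(x')\in D_i(x,x')$ for every $i$.*

*(b) Let $p_i=F_i(x)-F_i(x')$ for $i\in\mathcal H$, and let $p_j\in D_j(x,x')$ be arbitrary for $j\in\mathcal B$. Then $\|\Delta-\gamma p\|\le q\|\Delta\|$.*

*(c) For each feasible $w$, the map $v\mapsto v-\gamma F_i(v,w)$ is $q$-Lipschitz.*

**Proof.** For (a), change $x_i$ first and $w_i$ second, and apply Assumptions 2.1–2.2.

For (b), let $\psi=|\mathcal B|/N$, $U=\|\Delta\|_{\mathcal H}$ and $V=\|\Delta\|_{\mathcal B}$. By the Cauchy–Schwarz inequality,

$$\frac1N\sum_{\mathcal H}|\Delta_i|\le\sqrt{1-\psi}\,U,\qquad\frac1N\sum_{\mathcal B}|\Delta_j|\le\sqrt\psi\,V.$$

Apply Assumption 2.1 to $x'$ and the profile $(x_{\mathcal H},x'_{\mathcal B})$. Replacing $x'_{\mathcal B}$ by $x_{\mathcal B}$ then changes each honest gradient by at most $L\sqrt\psi V$. Hence

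$$\langle p,\Delta\rangle_{\mathcal H}\ge mU^2-L\sqrt{\psi(1-\psi)}\,UV.\tag{5}$$

Since $|\omega_j|\le\sqrt{1-\psi}\,U+\sqrt\psi\,V$, definition (4) gives

$$\langle p,\Delta\rangle_{\mathcal B}\ge mV^2-L\sqrt{\psi(1-\psi)}\,UV-L\psi V^2.$$

The largest eigenvalue of the quadratic form $2\sqrt{\psi(1-\psi)}\,UV+\psi V^2$ is $\vartheta(\psi)\le\vartheta(f/N)$. Adding the two inequalities yields

$$\langle p,\Delta\rangle_{\mathcal V}\ge\mu\|\Delta\|^2.$$

Also $|\omega_i|\le\|\Delta\|$, so $\|p\|\le\Lambda\|\Delta\|$. Therefore

$$\|\Delta-\gamma p\|^2\le(1-\mu^2/\Lambda^2)\|\Delta\|^2\le q^2\|\Delta\|^2.$$

Part (c) follows from the same expansion, because $m\ge\mu$ and $\ell\le\Lambda$. □

For an honest player, define the report error and the filtered error by

$$e_i^k=y_i^k-F_i(x^k),\qquad d_i^k=u_i^k-F_i(x^k),$$

with $e_i^{-1}=0$.

**Lemma 3.2.** *For every $i\in\mathcal H$ and every attack,*

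$$(\mathbb E|e_i^k|^4)^{1/4}\le\nu_k:=3C\Big(\frac1{\sqrt{S_k}}+\frac{\sqrt{n/\rho}}{S_k}\Big),\tag{6}$$

$$|d_i^k|\le|e_i^k|+\sum_{l=0}^k\big(|e_i^l|+|e_i^{l-1}|-s_l\big)_+ .\tag{7}$$

**Proof.** The fresh samples and noise are independent of $x^k$. An average of $S$ independent centered vectors of norm at most $2C$ has fourth moment at most $3(2C)^4/S^2$. A vector with law $\mathcal N(0,\sigma^2I)$ has fourth moment at most $3n^2\sigma^4$. Minkowski's inequality gives (6).

Let $h_k=|u_i^k-y_i^k|$. Since $F_i(x^0)\in D_i^0$, we have $h_0\le(|e_i^0|-s_0)_+$. For $k\ge1$, Lemma 3.1(a) places the point $F_i(x^k)+d_i^{k-1}$ in $u_i^{k-1}+D_i^k$. Thus

$$h_k\le\big(|e_i^k-d_i^{k-1}|-s_k\big)_+\le h_{k-1}+\big(|e_i^k|+|e_i^{k-1}|-s_k\big)_+ .$$

Summing and using $|d_i^k|\le|e_i^k|+h_k$ proves (7). □

The attackers need not be consistent with any fixed cost, so there is no equilibrium known in advance with which to compare the iterates. We therefore track the steps $\Delta^{k+1}=x^{k+1}-x^k$.

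In the next lemma, $[\![Y]\!]$ denotes the $L^2$ norm of $|Y|$ under an arbitrary probability measure on executions. A point mass is allowed. From now on, $c$ denotes constants that depend only on $\Lambda/\mu$, and at most polynomially.

**Lemma 3.3.** *Let $A\ge1$ and $C\le As_0$. Suppose that $s_{k-1}\le r^{-3}s_k$ for $1\le k\le K$, and that $[\![d_i^k]\!]\le As_k$ for all $i\in\mathcal H$ and $k\le K$. Then, for these $i$ and $k$,*

$$[\![\,\|\Delta^{k+1}\|\,]\!]+[\![x_i^k-\mathrm{BR}_i(x^k)]\!]\le cAs_k/m.$$

**Proof.** For $k\ge1$, write $u^k-u^{k-1}=p^k+\zeta^k$ as follows.

- For an honest player, $p_i^k=F_i(x^k)-F_i(x^{k-1})$ and $\zeta_i^k=d_i^k-d_i^{k-1}$.
- For an attacker, the filter provides a decomposition with $p_j^k\in D_j^k$ and $|\zeta_j^k|\le s_k$.

Put $t_k=2Ar^{-3}s_k$. Then $[\![\zeta_j^k]\!]\le t_k$ for every player, and $qt_{k-1}\le rt_k$.

Projections are nonexpansive, so Lemma 3.1(b) gives

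$$\|\Delta^{k+1}\|\le q\|\Delta^k\|+\gamma\|\zeta^k\|.$$

Initially, $|\Delta_j^1|\le\gamma(C+s_0)\le\gamma t_0$ for every $j$. By induction,

$$[\![\,\|\Delta^{k+1}\|\,]\!]\le\frac{\gamma t_k}{1-r}.\tag{8}$$

For honest $i$, Lemma 3.1(c) and Assumption 2.2 give

$$|\Delta_i^{k+1}|\le q|\Delta_i^k|+\gamma L\|\Delta^k\|+\gamma|\zeta_i^k|.$$

By (8), the last two terms have total norm at most $2\gamma t_k/(r^3(1-r))$. A second induction yields

$$[\![\Delta_i^{k+1}]\!]\le\frac{2\gamma t_k}{r^3(1-r)^2}.\tag{9}$$

Finally, $v=\mathrm{BR}_i(x^k)$ satisfies $v=\Pi_{\mathcal X_i}(v-\gamma F_i(v,w_i(x^k)))$. Comparing this identity with the update of $x_i^k$ gives

$$|x_i^k-v|\le|\Delta_i^{k+1}|+q|x_i^k-v|+\gamma|d_i^k|.$$

Rearranging and applying (9) completes the proof. □

**Theorem 3.2.** *Let Assumptions 2.1–2.4 hold and $f/N<\varphi_c(\kappa)$.*

*(a) For each $T\ge1$, there is a choice of parameters for which Algorithm 1 uses at most $T$ samples per player and at most $c\ln(2T)$ rounds, and*

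$$\mathrm{Err}\le c\,\frac{C^2}{m^2}\min\Big\{1,\ \frac1T+\frac{n}{\rho T^2}\Big\}.\tag{10}$$

*(b) For each $\beta\in(0,1)$, there is an infinite-horizon choice with $S_k=\lceil r^{-k}\rceil$ such that, against every attack, the following holds with probability at least $1-\beta$. The profile converges to some $x^\infty\in\mathcal X$, with $\|x^k-x^\infty\|=O(kr^{k/2})$, and*

$$x_i^\infty=\mathrm{BR}_i(x^\infty)\quad\text{for every }i\in\mathcal H.$$

**Proof.** (a) Every output has error at most $4C^2/m^2$. This gives the first term of the minimum and settles the case $T<1/(1-r)$. Otherwise, let

$$S=\lfloor(1-r)T\rfloor,\qquad K=\Big\lfloor\frac{\ln S}{\ln(1/r)}\Big\rfloor,\qquad \nu=3C\Big(\frac1{\sqrt S}+\frac{\sqrt{n/\rho}}S\Big).$$

For $0\le k\le K$, choose

$$S_k=\lfloor Sr^{K-k}\rfloor,\qquad s_k=\nu r^{-3(K-k)},$$

and output $x^K$. Then $S_k\ge1$, $\sum_kS_k\le T$ and $\nu_k\le2\nu r^{-(K-k)}$. Since $r^{-K}\ge rS$, we also have $s_0\ge3r^3C\ge C$.

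For $y\ge0$ and $s>0$, we have $(y-s)_+\le y^2/(4s)$. By (6), the $l$th summand in (7) therefore has $L^2$ norm at most

$$\frac{(4\nu r^{-(K-l)-1})^2}{4\nu r^{-3(K-l)}}=4\nu r^{K-l-2}.$$

It follows that

$$[\![d_i^k]\!]\le\nu_k+\frac{4\nu}{r^2(1-r)}\le As_k,\qquad A=2+\frac4{r^2(1-r)}.$$

Lemma 3.3 gives $[\![x_i^K-\mathrm{BR}_i(x^K)]\!]\le c\nu/m$. Since $S\ge(1-r)T/2$, this proves (10).

(b) Choose

$$s_k=\sigma(k+1)r^{k/2},\qquad \sigma=\nu_0r^{-3}(18N/\beta)^{1/4}.$$

Then $s_0\ge C$, $s_{k-1}\le r^{-3}s_k$ and $\nu_k\le\nu_0r^{k/2}$. By (6) and Markov's inequality, the probability that $|e_i^k|>r^3s_k/2$ for some honest $i$ and some $k$ is at most

$$\frac{16N\nu_0^4}{r^{12}\sigma^4}\sum_{k\ge0}(k+1)^{-4}\le\beta .$$

Outside this event, every summand in (7) vanishes, so $|d_i^k|\le s_k$. Apply Lemma 3.3 to each such execution with $A=1$. The steps and the best-response errors are $O(kr^{k/2})$. Summing the steps gives convergence at the stated rate, and continuity of $\mathrm{BR}_i$ gives the last assertion. □

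**Remark 3.1.** The limit is also near the attack-free equilibrium $x^*$. The optimality conditions give $\langle F(x^\infty)-F(x^*),x^\infty-x^*\rangle_{\mathcal H}\le0$. By (5), the root mean square displacement of the honest players is at most $\kappa f/N$ times that of the attackers. This displacement is the honest players' exact response to different feasible actions.

**Remark 3.2.** Rounding the reports to a grid of mesh $\nu/\sqrt n$ preserves privacy and at most doubles the bound (6). Part (a) then holds with a different constant and $O(n\log(2nT))$ expected bits per honest message.

The threshold disappears when the coupling is public.

**Theorem 3.3.** *Let Assumptions 2.3–2.4 hold, and suppose*

$$F_i(x)=E_i(x_i)+P(z),\qquad z=\frac1N\sum_jx_j.$$

*Here $P$ is known, monotone and $L$-Lipschitz, and each unknown $E_i$ is $m$-strongly monotone and $\ell$-Lipschitz. Set $\mu=m$ and replace (4) by*

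$$D_i(x,x')=P(z)-P(z')+\big\{p:\langle p,\Delta_i\rangle\ge m|\Delta_i|^2,\ |p|\le\ell|\Delta_i|\big\}.$$

*Then Theorem 3.1 and the conclusions of Theorem 3.2 hold on this class of games for every $f\le N-1$ and every $\kappa$.*

**Proof.** True increments belong to the new sets. Any choice of $p_i\in D_i(x,x')$ satisfies

$$\langle p,\Delta\rangle_{\mathcal V}\ge m\|\Delta\|^2+\langle P(z)-P(z'),z-z'\rangle\ge m\|\Delta\|^2$$

and $\|p\|\le\Lambda\|\Delta\|$. Moreover, $F_i$ is $m$-strongly monotone and $\Lambda$-Lipschitz in $x_i$, and $L$-Lipschitz in $w$. Thus all three parts of Lemma 3.1 hold, and the remaining proofs are unchanged. □

## 4. Lower bounds: optimality of the rate and of the threshold

### 4.1. The rate

The following standard estimation argument shows that (10) cannot be improved even without attackers.

**Proposition 4.1.** *Let $f=0$. There are strategy sets and sampled costs for which every $\rho$-zCDP protocol with $T$ samples per player satisfies*

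$$\mathrm{Err}\ge c_*\frac{C^2}{m^2}\min\Big\{1,\frac1T+\frac n{\rho T^2}\Big\},$$

*where $c_*>0$ is universal.*

**Proof.** Take $\mathcal X_i=\frac C{2m}\mathbb B$ and $J_i=\frac m2|x_i|^2-\langle x_i,\xi\rangle$, with $|\xi|\le C/2$. The best response is $\mathbb E\xi/m$. The usual two-point bound for a Bernoulli mean gives the term $1/T$. This also covers $\rho>n$, so assume $\rho\le n$.

Let $v$ be uniform on a $1/4$-separated subset of $\mathbb B$ with at least $4^n$ points. Each sample of player 1 equals $Cv/2$ with probability

$$p=\min\Big\{1,\frac{\sqrt{n/\rho}}{5T}\Big\},$$

and is zero otherwise. Comparing with the all-zero dataset in (2), the mutual information between $v$ and the transcript is at most

$$\rho(p^2T^2+pT)\le0.24\,n.$$

By Fano's inequality, $v$ is misidentified with probability at least $0.3$. The possible best responses are $pC/(8m)$-separated. Hence $\mathrm{Err}\ge0.3\,(pC/(16m))^2$. □

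### 4.2. The threshold

We use two published results. The first is the lower bound for the mean Brouwer problem in the normalized Euclidean norm, with the cube rescaled.

**Lemma 4.1 (Ganor et al., 2021).** *There are constants $\varepsilon_0,c_0>0$ and $\Lambda_0\ge1$ such that the following holds for all large $n$. Let $\mathcal K=[0,n^{-1/2}]^n$. Two parties hold $\Lambda_0$-Lipschitz maps $h_1,h_2:\mathcal K\to\mathcal K$, respectively. Suppose a public-coin protocol finds, on every input and with probability at least $2/3$, a point $y\in\mathcal K$ with*

$$\Big|y-\frac{h_1(y)+h_2(y)}2\Big|\le\varepsilon_0.$$

*Then it exchanges at least $2^{c_0n}$ bits in the worst case.*

**Lemma 4.2 (Harsha et al., 2010; Li & El Gamal, 2018).** *Let two parties share random coins and know a distribution $Q$ on a standard Borel space. A party that knows a distribution $P$ can make both obtain the same sample from $P$ by sending a prefix-free message of expected length at most $c_1(\mathrm{KL}(P\|Q)+1)$, where $c_1$ is universal.*

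**Theorem 4.1.** *Let $\kappa>1$, $\ell\ge m+L$ and $\varphi_c(\kappa)<\varphi<1$. There are positive constants $\alpha,c_2,N_0,n_0$, depending only on $\kappa$ and $\varphi$, with the following property. For $N\ge N_0$, $n\ge n_0$ and $f\ge\varphi N$, there are strategy sets and sampled costs satisfying Assumption 2.3 for which every protocol with $\mathrm{Err}\le\alpha^2C^2/m^2$ obeys both bounds below.*

*(a) If messages are words of a prefix-free code and each honest player sends at most $W$ bits in expectation, then $NW\ge2^{c_2n}$. This holds whether or not the protocol is private.*

*(b) If the protocol is $\rho$-zCDP and uses at most $R$ rounds and $T$ samples per player, then*

$$R+\rho N^2T^2\ge2^{c_2n},$$

*whatever its message lengths and local computations.*

**Proof.** We construct an execution in which each player could be honest, although they cannot all be honest together. The protocol must then satisfy all of them.

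*Step 1: parameters.* By rescaling costs and actions, take $m=1$, $L=\kappa$ and $C=\kappa(1+2\kappa)$. Equation (3) shows that $\kappa\varphi_c<1$. Decreasing $\varphi$ if necessary, assume $\varphi_c<\varphi<1/\kappa$.

Choose a set $\mathcal A$ of $2\lfloor\varphi N/2\rfloor$ players and divide it into equal parts $\mathcal A_1,\mathcal A_2$. Let $\mathcal M=\mathcal V\setminus\mathcal A$ and $\psi=|\mathcal A|/N$. For $\eta>0$, define

$$a=1+\eta,\qquad b=a+\kappa(1-\psi),\qquad\lambda=\frac{\kappa\psi b}{a^2}.$$

As $\eta\to0$ and $N\to\infty$,

$$\lambda\longrightarrow\kappa\varphi+\kappa^2\varphi(1-\varphi)>1.$$

We can therefore fix $\eta\le\kappa\varphi/2$, $\lambda_0>1$ and $N_0$ so that, for $N\ge N_0$,

$$\lambda\ge\lambda_0,\qquad\psi\ge\varphi/2,\qquad3\kappa/\sqrt N\le\eta.$$

These choices give $\kappa\le b\le1+\kappa$ and $a\le b$.

*Step 2: costs.* Let $\mathcal X_i=\kappa\mathbb B$. A sample $\xi$ is a $\kappa$-Lipschitz map from $\kappa\mathbb B$ to $\kappa^2\mathbb B$. The public cost functions are

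$$J_i(x_i,w,\xi)=\frac{b_i}2|x_i|^2-\langle x_i,\xi(w)\rangle,$$

where $b_i=b$ on $\mathcal M$ and $b_i=a$ on $\mathcal A$. Assumptions 2.2–2.3 hold. All distributions used below are point masses.

Given an instance $(h_1,h_2)$ of Lemma 4.1, put $\theta=\min\{1,(\lambda_0-1)/\Lambda_0\}$ and

$$G_s(w)=\frac1\lambda\Big((1-\theta)\Pi_{\mathcal K}w+\theta h_s(\Pi_{\mathcal K}w)\Big),\qquad s=1,2.$$

Each $G_s$ is $1$-Lipschitz and takes values in $\mathbb B$. Let $\mathcal E$ be the execution in which everyone follows the protocol with the samples

$$\xi_i(w)=\kappa w\quad(i\in\mathcal M),\qquad\xi_j(w)=\kappa G_s(w)\quad(j\in\mathcal A_s).\tag{11}$$

*Step 3: each player could be honest.* Fix $j\in\mathcal A_s$ and let $\mathcal B=\mathcal A\setminus\{j\}$. Consider the game whose true samples are given by (11) on $\mathcal M\cup\{j\}$, and by $\xi_l(w)=-\kappa w$ on $\mathcal B$. We verify Assumption 2.1 for this game.

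For a difference of profiles $\Delta$, write $z_{\mathcal S}=N^{-1}\sum_{i\in\mathcal S}\Delta_i$. Let $\Delta F$ and $\Delta G_s$ be the corresponding differences of $F$ and $G_s(w_j)$. Since $\omega_i=z_{\mathcal V}-\Delta_i/N$,

$$
\begin{aligned}
\langle\Delta F,\Delta\rangle_{\mathcal V}
={}&b\|\Delta\|_{\mathcal M}^2+a\|\Delta\|_{\mathcal A}^2
-\kappa\langle z_{\mathcal V},z_{\mathcal M}-z_{\mathcal B}\rangle\\
&+\frac\kappa N\big(\|\Delta\|_{\mathcal M}^2-\|\Delta\|_{\mathcal B}^2\big)
-\frac\kappa N\langle\Delta G_s,\Delta_j\rangle .
\end{aligned}
$$

Now $z_{\mathcal V}=z_{\mathcal M}+z_{\mathcal B}+\Delta_j/N$, so

$$\langle z_{\mathcal V},z_{\mathcal M}-z_{\mathcal B}\rangle=|z_{\mathcal M}|^2-|z_{\mathcal B}|^2+\frac1N\langle\Delta_j,z_{\mathcal M}-z_{\mathcal B}\rangle.$$

We have $|z_{\mathcal M}|^2\le(1-\psi)\|\Delta\|_{\mathcal M}^2$ and $|\Delta_j|\le\sqrt N\|\Delta\|$. Both $|z_{\mathcal M}-z_{\mathcal B}|$ and $|\Delta G_s|$ are at most $\|\Delta\|$. Therefore

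$$\langle\Delta F,\Delta\rangle_{\mathcal V}\ge\Big(a-\frac\kappa N-\frac{2\kappa}{\sqrt N}\Big)\|\Delta\|^2\ge\|\Delta\|^2.$$

In this admissible game, the players in $\mathcal B$ can attack by running the protocol on the samples (11). There are at most $f$ of them, and the resulting execution is exactly $\mathcal E$. The error guarantee thus applies in $\mathcal E$ to $j$ and to every member of $\mathcal M$. As $j$ was arbitrary,

$$\mathbb E\,\bar e\le\alpha C,\qquad\bar e:=\frac1N\sum_{i\in\mathcal V}|\hat x_i-\mathrm{BR}_i(\hat x)|,\tag{12}$$

where best responses refer to (11). The bound $W$ in (a) likewise applies to every player in $\mathcal E$.

*Step 4: the output gives a fixed point.* The best responses for (11) are $\kappa w_i/b$ on $\mathcal M$ and $\kappa G_s(w_j)/a$ on $\mathcal A_s$. These points are feasible because $b\ge\kappa$ and $a\ge1$.

Let $z=N^{-1}\sum_i\hat x_i$. Since $|w_i(\hat x)-z|\le\kappa/N$, averaging gives

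$$z=(1-\psi)\frac\kappa b z+\psi\frac\kappa a\,\frac{G_1(z)+G_2(z)}2+v,\qquad|v|\le\bar e+\frac{\kappa^2}N.$$

Use $1-(1-\psi)\kappa/b=a/b$, and put $y=\Pi_{\mathcal K}z$ and $\bar h=(h_1+h_2)/2$. We obtain

$$z=(1-\theta)y+\theta\bar h(y)+\frac ba v.$$

The point $(1-\theta)y+\theta\bar h(y)$ lies in $\mathcal K$. Nonexpansiveness of $\Pi_{\mathcal K}$ therefore implies

$$\theta|y-\bar h(y)|\le(1+\kappa)\Big(\bar e+\frac{\kappa^2}N\Big).$$

Choose $\alpha$ and enlarge $N_0$ so that

$$(1+\kappa)\Big(6\alpha C+\frac{\kappa^2}{N_0}\Big)\le\theta\varepsilon_0.$$

By (12) and Markov's inequality, $y$ solves the problem of Lemma 4.1 with probability at least $5/6$.

*Step 5: two-party simulation.* Party $s$ knows $h_s$ and simulates $\mathcal A_s$. The players in $\mathcal M$ are simulated with public coins. Both parties obtain the transcript, and hence $y$.

For (a), direct simulation uses at most $NW$ bits in expectation.

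For (b), let $P$ be the law of the transcript in $\mathcal E$. Let $P^0$ be its law when all samples on $\mathcal A$ are replaced by the zero map. The two datasets differ in at most $NT$ samples, so (2) gives

$$\mathrm{KL}(P\|P^0)\le\rho N^2T^2.$$

Private coins are independent across players, and the transcript likelihood factors over players. Thus, given the past transcript, the next messages of the three groups are independent. The conditional law for $\mathcal A_s$ depends only on that past and on $h_s$. Its counterpart under $P^0$ is known to both parties. The conditional law for $\mathcal M$ is the same under $P$ and $P^0$.

In each round, transmit the joint message of each $\mathcal A_s$ by Lemma 4.2, using its conditional law under $P^0$ as the reference. By the chain rule, the expected conditional divergences sum to $\mathrm{KL}(P\|P^0)$. The simulation is exact and uses at most $c_1(\rho N^2T^2+2R)$ bits in expectation.

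In either case, stop the simulation if it would exceed six times the stated bound on its expected length. It still succeeds with probability at least $2/3$. Lemma 4.1 now gives (a) and (b), after decreasing the exponent and increasing $n_0$ to absorb constants. □

**Remark 4.1.** The bound in (b) comes from requiring privacy and resilience together. Without attackers, Theorem 3.2(a) gives any fixed accuracy on the admissible games above with $T=O(1+\sqrt{n/\rho})$ and $O(\log(2T))$ rounds. Without privacy, one sample and one round suffice for point-mass distributions, against any number of attackers. Each player broadcasts its map $\xi_i$, and invalid maps are replaced by zero. A fixed rule then selects an equilibrium of the reported game, which exists by Brouwer's theorem.

**Remark 4.2.** Part (b) covers pure differential privacy and compositions of Gaussian mechanisms, since both satisfy zCDP. It is not claimed for arbitrary $(\epsilon,\delta)$-private protocols. Part (a) applies to those as well.

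## 5. Examples

The examples below are analytical.

**A five-player market.** In the example of Wang et al. (2022), player $i$ has cost

$$(x_i-\bar c_i)^2+\Big(0.04\sum_{j=1}^5x_j+\xi_i+5\Big)x_i,$$

where $\bar c_i$ is a constant and $\xi_i$ is a bounded shock. On compact intervals, $m=2.04$, $\ell=2.08$ and $L=0.2$. Hence $\kappa<1$, and Theorem 3.2 applies even if four of the five players attack.

**A Cournot market with known demand slope.** Suppose the price is $p_0+\xi-Bz$, where $B$ is a known symmetric positive semidefinite matrix and $z$ is the average output. Let the expected production costs be strongly convex and smooth, with bounded sampled gradients. Theorem 3.3 applies with $P(z)=Bz$. Any number of attackers is tolerated, however steep the demand.

**Private coupling.** For general games, (1) gives the following values.

| $\kappa$ | $\le1$ | $3/2$ | $2$ | $5$ | $10$ |
|---|---|---|---|---|---|
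| $\varphi_c$ | $1$ | $1/3$ | $0.191$ | $0.0343$ | $0.0092$ |

The threshold has a feedback interpretation. By posing as responsive players, the attackers can move the average with gain $\kappa\varphi$. The honest players can amplify that movement by $1+\kappa(1-\varphi)$. The threshold is where the product equals one, so $\varphi_c\sim\kappa^{-2}$ for large $\kappa$.

## 6. Conclusion

For strongly monotone Lipschitz aggregative games with bounded sampled gradients and reliable broadcast, we have identified the fraction of active attackers that efficient private equilibrium seeking can tolerate. Below the threshold, honest players best respond at the attack-free minimax rate, for fixed game constants. Above it, under the conditions of Theorem 4.1, the worst-case cost is exponential in the dimension. A known monotone price removes the threshold.

We have not determined the complexity at $\varphi=\varphi_c$, or the optimal dependence of the constants on the distance to the threshold. It also remains open whether Theorem 4.1(b) holds without the round term, or under general $(\epsilon,\delta)$-differential privacy.
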